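# ITERATIVELY REWEIGHTED LEAST SQUARES FOR NOISY LOW-RANK MATRIX RECOVERY STOPS AT THE FIRST FEASIBLE COLUMN SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what the iteratively reweighted least squares algorithm for matrices (IRLS-M) converges to when it is applied, as in Cai and Li (2017), to Schatten-$p$ minimization under the constraint $\|\mathcal A(X)-b\|_2\le\eta$. We show that its column space stops moving almost as soon as it contains a feasible matrix. Suppose that $\mathcal A$ is generic and that the noiseless iteration recovers the unknown matrix, but not with order $2-p$. For small $\eta$ the whole noisy sequence then converges, and its limit is not a local minimizer. If $0<p\le 1/2$, the limit is the only feasible matrix with its column space. If $1/2<p<1$, the least residual in that column space is below $\eta$ by an amount of exact order $\eta^{1/(2p-1)}$. For Gaussian measurements with a fixed sampling ratio we verify the hypotheses and determine the asymptotic error. At small noise, the column space found by IRLS-M is as inaccurate as a feasible one can be. For $n\times n$ matrices it is worse than that of the Schatten-$p$ minimizer by a factor of order at least $\sqrt n$. One least squares fit on the row space removes the loss.

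## 1. Introduction

### 1.1. Low rank matrix recovery

Let $M\in\mathbb R^{n_1\times n_2}$ have rank $r$, and let $b=\mathcal A(M)+z$, where $\mathcal A:\mathbb R^{n_1\times n_2}\to\mathbb R^m$ is linear. A standard estimator of $M$ solves
$$
\min_{X\in\mathcal C}\|X\|_p^p,\qquad \mathcal C=\{X:\|\mathcal A(X)-b\|_2\le\eta\},\tag{1}
$$
where $\|X\|_p^p=\sum_i\sigma_i(X)^p$ and $0<p\le1$. The case $p=1$ is nuclear norm minimization [13]. As is usual with the discrepancy principle [12], we assume that $\|z\|_2\le\theta\eta$ for a fixed $\theta<1$.

Often the column space of $M$ is itself the object of interest. For an orthogonal projector $P$ of rank $r$, put $P^\perp=I-P$ and
$$
e(P)=\|P^\perp M\|_F,\qquad \rho(P)=\min\{\|\mathcal A(Y)-b\|_2:\ PY=Y\}.\tag{2}
$$
The first quantity is the error of the column space. We call the column space *feasible* if $\rho(P)\le\eta$.

### 1.2. Related iteratively reweighted least squares algorithms

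For sparse vectors, IRLS was analyzed by Daubechies et al. [5], who proved local convergence of order $2-p$, and by Ba et al. [2] in the presence of noise. Fornasier, Rauhut and Ward [7] and Mohan and Fazel [11] introduced the matrix version, in which the weight multiplies the unknown from one side.

Cai and Li [3] extended it to the constraint in (1) and proved a dichotomy. If the smoothing parameters $\epsilon_k$ have a positive limit, all limit points are stationary for a smoothed problem. If $\epsilon_k\to0$, a subsequence converges to a matrix of rank at most $r$. Under the matrix restricted isometry property (M-RIP) they obtained errors of order $\eta$, assuming in the first case for $p<1$ that the limit point is a global minimizer. They did not determine which case occurs, or which feasible matrix is selected in the second one.

Several weaknesses of one-sided weights are known. Argyriou, Evgeniou and Pontil [1] noted that without smoothing the range of the iterates cannot change. Krämer [8] gave examples for the log-determinant in which rapidly decreasing smoothing leads to a nonstationary limit. Kümmerle and Sigl [10] proved local order $2-p$ for two-sided weights and reported that one-sided weights do not show it numerically. For $p=1$ and equality constraints, Kümmerle, Masak and Stöger [9] recently proved global linear convergence, and constructed instances in which a one-sided step reduces the error only by a fraction of order $r/n_1$. To our knowledge, the limit under the noise constraint has not been identified.

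### 1.3. Contribution

We ask which matrix the algorithm of [3] returns, and obtain three results.

1. For $p<1$ and small noise, Theorem 3.1 proves convergence of the whole sequence and describes the limit, with a transition at $p=1/2$. It needs no M-RIP.
2. For Gaussian maps, Theorem 3.3 shows that the column space error is asymptotic to $\min\{(\eta^2-\|z\|_2^2)^{1/2},e_*\}$, where $e_*$ is the column space error of the first iterate. Nothing is assumed about the trajectory. The result covers every vanishing noise level when $p<1$, and $\eta\gg e_*$ when $p=1$.
3. Theorem 3.4 shows that the loss is caused by the algorithm and not by problem (1), and gives a remedy.

The main tool is a set of dimension-free inequalities between $\rho$ and the Lagrange multiplier of one step.

### 1.4. Organization

Section 2 states the algorithm and proves the one-step estimates. Section 3 contains the main theorems and their proofs. Section 4 concludes.

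## 2. IRLS-M algorithm for noisy low rank matrix recovery

### 2.1. Notation

Assume $1\le r<n_1\le n_2$. We write $\|X\|$, $\|X\|_F$ and $\|X\|_*$ for the spectral, Frobenius and nuclear norms, and $X_{[\ell]}$ for a best rank-$\ell$ approximation. The M-RIP constant $\delta_\ell$ is the least $\delta$ with $|\|\mathcal A(H)\|_2^2-\|H\|_F^2|\le\delta\|H\|_F^2$ for all $H$ of rank at most $\ell$.

Let $P(X)$ and $Q(X)$ be the projectors onto the leading $r$ left and right singular vectors of $X$, and put $P_M=P(M)$, $Q_M=Q(M)$. For any rank-$r$ projector $P$,
$$
\|P(X)-P\|_F=\sqrt2\,\|P^\perp P(X)\|_F\le\sqrt{2r}\,\|P^\perp X\|/\sigma_r(X),\tag{3}
$$
and likewise on the right.

We assume that for some $L\ge2$ we have $2/L\le\sigma_r(M)$, $\|M\|_F\le L/2$, $\|\mathcal A\|\le L$, and

- **(A1)** $\|H\|_F\le L\|\mathcal A(H)\|_2$ whenever $P_M^\perp HQ_M^\perp=0$;
- **(A2)** $\|y\|_2\le L\big(\|P_M\mathcal A^*(y)\|_F+\|\mathcal A^*(y)Q_M^\perp\|_F\big)$ for all $y$.

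Condition (A1) says that $\mathcal A$ is injective on the tangent space at $M$. Condition (A2) says that $\mathcal A$ maps $\{H:P_M^\perp HQ_M=0\}$ onto $\mathbb R^m$. Hence such an $L$ exists for almost every $\mathcal A$ when
$$
r(n_1+n_2-r)\le m\le n_1n_2-r(n_1-r).
$$

In Section 2, the positive constants $c,C$, and those implicit in $\asymp$, depend only on $L$ and $p$ (note that $r\le L^4$). We fix a sufficiently small such constant $c_0$ and assume $0\le\eta\le c_0$.

By (3), $e(P)\asymp\|P-P_M\|_F$, and $P(X),Q(X)$ are within $C\|X-M\|_F$ of $P_M,Q_M$. Thus $\|P_M^\perp X_{[r]}Q_M^\perp\|_F\le C\|X-M\|_F^2$ near $M$, and (A1) gives
$$
\|X-M\|_F\le C\big(\|\mathcal A(X-M)\|_2+\|X-X_{[r]}\|_F\big)\quad\text{if }\|X-M\|_F\le c_0.\tag{4}
$$

If $e(P)\le2c_0$, then (A1) gives $\|\mathcal A(Y)\|_2\asymp\|Y\|_F$ whenever $PY=Y$. So the minimizer $Y_P$ in (2) is unique. Let $\Lambda_P$ be the orthogonal projector of $\mathbb R^m$ onto $\{\mathcal A(Y):PY=Y\}$. The same norm equivalence shows that $\|\Lambda_Pu\|_2\asymp\|P\mathcal A^*(u)\|_F$. It also shows that $\Lambda_P$ (in operator norm), $Y_P$ and $\rho(P)$ are $C$-Lipschitz in $P$.

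### 2.2. IRLS-M algorithm

**Algorithm 1** (IRLS-M [3]).

*Input:* $\mathcal A$, $b$, $\eta$, $r$, $p\in(0,1]$ and $\gamma\in(0,1)$.

1. Set $W^0=I$ and $\epsilon_0=1$.
2. For $k=1,2,\dots$, compute
$$
X^k=\arg\min_{X\in\mathcal C}\|(W^{k-1})^{1/2}X\|_F^2,\qquad \epsilon_k=\min\{\epsilon_{k-1},\gamma\sigma_{r+1}(X^k)\},
$$
$$
W^k=(X^k(X^k)^T+\epsilon_k^2I)^{p/2-1}.
$$
3. If $\epsilon_k=0$, stop and continue the sequence constantly.

Put $P_k=P(X^k)$, $Q_k=Q(X^k)$, $S_k=P_k^\perp X^k=X^kQ_k^\perp$, and
$$
s_k=\sigma_{r+1}(X^k),\qquad E_k=\|X^k-M\|_F,\qquad e_k=e(P_k),\qquad g_k=\rho(P_k)-\eta.
$$
Then $\epsilon_k\le s_k\le\|S_k\|_F\le E_k$, $e_k\le2E_k$ and $g_k\le L\|S_k\|_F$.

Let $F_\epsilon(X)=\operatorname{Tr}(XX^T+\epsilon^2I)^{p/2}$. By [3, Lemma 2.4 and its proof], the iterates are bounded, $X^{k+1}-X^k\to0$, and
$$
F_{\epsilon_{k+1}}(X^{k+1})\le F_{\epsilon_k}(X^{k+1})\le F_{\epsilon_k}(X^k)-\tfrac p2\|(W^k)^{1/2}(X^{k+1}-X^k)\|_F^2.\tag{5}
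$$
Let $T_k=\sum_{i>r}(\sigma_i(X^k)^2+\epsilon_k^2)^{p/2}$. Apply $|x^p-x_0^p|\le x_0^{p-1}|x-x_0|$ to the first $r$ terms of $F_\epsilon$, comparing with $M$ or with $X^j$. For $j\le k$, (5) then gives
$$
T_k\le T_j+C(E_j+E_k),\tag{6}
$$
$$
T_k\le T_j+C(\|X^k-X^j\|_F+\epsilon_j)\quad\text{if }\sigma_r(X^j)\ge1/L.\tag{7}
$$

Step $k$ is the passage from $X^k$ to $X^{k+1}$. We have $0\notin\mathcal C$, and $M$ is strictly feasible if $\eta>0$. So the step has a multiplier $y^k\ne0$ with
$$
Z^k:=W^kX^{k+1}=\mathcal A^*(y^k),\qquad b-\mathcal A(X^{k+1})=\eta y^k/t_k,\qquad t_k:=\|y^k\|_2.\tag{8}
$$
Put $D_k=(W^k)^{-1}$, $N^k=P_k^\perp X^{k+1}=D_kP_k^\perp Z^k$ and $\nu_k=\|N^k\|_F$. All eigenvalues of $D_k$ are at least $\epsilon_k^{2-p}$. Those on the range of $P_k^\perp$ are at most $2s_k^{2-p}$.

**Definition 2.1.** The iterate $X^k$ is *aligned* if $1/L\le\sigma_r(X^k)\le\|X^k\|\le L$ and $e_k\le2c_0$. Step $k$ is *regular* if $\epsilon_k>0$, $X^k$ is aligned and $E_{k+1}\le c_0$.

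An iterate with $E_k\le c_0$ is aligned. If $X^k$ is aligned and $\epsilon_k>0$, then
$$
E_{k+1}\le C(\eta+e_k+\nu_k),\qquad \nu_k^2\le2s_k^{2-p}\|(W^k)^{1/2}Y\|_F^2\quad(Y\in\mathcal C).\tag{9}
$$
The first bound follows by applying $\mathcal A$ to $P_k(X^{k+1}-M)$, and the second from the minimality of $X^{k+1}$. When $g_k\le0$ we can take $Y=Y_{P_k}$ and obtain
$$
E_{k+1}\le C(\eta+e_k+s_k^{1-p/2}).\tag{10}
$$

**Lemma 2.2.** *Let $e(P)\le2c_0$ and $b-\mathcal A(X)=\eta u$ with $\|u\|_2=1$. Put $v=\mathcal A(P^\perp X)$, $x=\|P^\perp X\|_F$ and $w=\|\Lambda_Pu\|_2$. Then*
$$
\rho(P)=\|(I-\Lambda_P)(\eta u+v)\|_2,\tag{11}
$$
$$
\langle u,v\rangle-Lwx-\eta w^2\le\rho(P)-\eta\le Lx-\eta w^2/2,\tag{12}
$$
$$
\|X-Y_P\|_F\le Cx+C\sqrt{\eta\big(x+(\eta-\rho(P))_+\big)}.\tag{13}
$$

*Proof.* The identity $b=\mathcal A(PX)+\eta u+v$ gives (11). Pairing the vector in (11) with $u$ gives the lower bound in (12). The upper bound follows from $\rho(P)\le\eta\sqrt{1-w^2}+Lx$. Finally,
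$$
\|\mathcal A(PX-Y_P)\|_2^2=\|\eta u+v\|_2^2-\rho(P)^2\le(\eta+Lx)^2-\rho(P)^2,
$$
which gives (13). $\square$

**Lemma 2.3.** *Let step $k$ be regular, and omit the index on $Z,N,D,t,\nu$. Then $\|P_kZ\|_F\asymp1$, the numbers $\langle Z,N\rangle$ and $\langle Z,S_{k+1}\rangle$ are nonnegative, and the following hold.*

*(a) $\|S_{k+1}\|_F\le\nu\le Cs_k^{2-p}t$, and $s_{k+1}+\|P_{k+1}-P_k\|_F+|g_{k+1}-g_k|\le C\|N\|$.*

*(b) $\langle Z,N\rangle/t-Cs_k^{2-p}-C\eta/t^2\le g_k\le Cs_k^{2-p}t-c\eta/t^2$.*

*(c) With $\omega=1/t+\nu$,*
$$
g_{k+1}\ge\langle Z,S_{k+1}\rangle/t-C\omega\|S_{k+1}\|_F-C\eta\omega^2.
$$
*If $t\nu\le c$, then $g_{k+1}\le C\|S_{k+1}\|_F-c\eta/t^2$.*

*(d) Put $\phi_k^2=\epsilon_k^{2-p}/\operatorname{Tr}(P_k^\perp D)$. If $t\ge C$, then*
$$
\langle Z,N\rangle\ge c\epsilon_k^{2-p}t^2,\qquad\|S_{k+1}\|_F\ge c\epsilon_k^{2-p}t,\qquad\langle Z,S_{k+1}\rangle\ge c\phi_kt\|S_{k+1}\|_*.
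$$

*(e) $(1-\theta)\eta t+\langle Z,S_{k+1}\rangle\le CE_{k+1}\big(1+t(E_k+E_{k+1})+\|P_k^\perp ZQ_k\|_F\big)$.*

*Proof.* On the range of $P_k$ the eigenvalues of $W^k$ are of order one, and $P_kX^{k+1}$ is close to $M$. Hence $\|P_kZ\|_F\asymp1$. Since $S_{k+1}=DZQ_{k+1}^\perp$,
$$
\langle Z,N\rangle=\|D^{1/2}P_k^\perp Z\|_F^2,\qquad\langle Z,S_{k+1}\rangle=\|D^{1/2}ZQ_{k+1}^\perp\|_F^2.
$$

(a) The matrix $X^{k+1}-N$ has rank at most $r$, which bounds $S_{k+1}$. The other claims follow from $N=DP_k^\perp Z$, (3) and the Lipschitz continuity of $\rho$.

(b), (c) Apply (12) with $X=X^{k+1}$ and $u=y^k/t$. For $P=P_k$ we have $w\asymp1/t$. Replacing $P_k$ by $P_{k+1}$ changes $w$ by at most $C\nu$.

(d) The projectors $P_k,Q_{k+1}$ are within $Cc_0$ of $P_M,Q_M$. So (A2) gives $t\le2L(\|P_kZ\|_F+\|ZQ_{k+1}^\perp\|_F)$. For large $t$, both $\|ZQ_{k+1}^\perp\|_F$ and $\|P_k^\perp Z\|_F$ are therefore at least $ct$. This proves the first two bounds. Since $\|P_kP_{k+1}^\perp\|\le1/2$,
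$$
\|S_{k+1}\|_*\le2\|P_k^\perp S_{k+1}\|_*\le2\big(\operatorname{Tr}(P_k^\perp D)\big)^{1/2}\|D^{1/2}ZQ_{k+1}^\perp\|_F.
$$
Multiplying by $c\epsilon_k^{1-p/2}t\le\|D^{1/2}ZQ_{k+1}^\perp\|_F$ proves the third.

(e) By (8), $\langle Z,M-X^{k+1}\rangle=\eta t-\langle y^k,z\rangle\ge(1-\theta)\eta t$. So the left side is at most $\langle Z,H\rangle$, where $H=M-X^{k+1}_{[r]}$. We have $\|H\|_F\le2E_{k+1}$ and
$$
\|P_{k+1}^\perp HQ_{k+1}^\perp\|_F=\|P_{k+1}^\perp MQ_{k+1}^\perp\|_F\le CE_{k+1}^2.
$$
Hence $\|P_k^\perp HQ_k^\perp\|_F\le CE_{k+1}(E_k+E_{k+1})$. Now split $Z=P_kZ+P_k^\perp ZQ_k+P_k^\perp ZQ_k^\perp$. $\square$

The next two lemmas describe how the iteration ends.

**Lemma 2.4.** *Let $\eta>0$. Suppose that all steps from some index on are regular, $P_k\to\bar P$, $s_k\to0$, and $t_k$ is bounded. Then $X^k$ converges.*

*Proof.* Let $\Gamma(X)=(XX^T)^{p/2-1}X$, with the power taken on the range of $\bar P$. This map is $C$-Lipschitz on $\{X=\bar PX:\|X-M\|_F\le c_0\}$.

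Let $X,X'$ be limit points. Both have residual norm $\eta$. Since $X^{k+1}-X^k\to0$, (8) gives $\Gamma(X)=(t/\eta)\bar P\mathcal A^*(b-\mathcal A(X))$ for some $t\ge c$. Therefore
$$
\langle\Gamma(X),X'-X\rangle=\frac t{2\eta}\|\mathcal A(X'-X)\|_2^2\ge\frac c\eta\|X'-X\|_F^2.
$$
Adding the inequality with $X,X'$ exchanged gives $(2c/\eta)\|X'-X\|_F^2\le C\|X'-X\|_F^2$. As $\eta\le c_0$, we get $X=X'$. $\square$

**Lemma 2.5.** *There is $c_1>0$ with the following property. Let $p<1$, let $X^k$ be aligned, and let $e_k,s_k,\eta\le c_1$. Suppose that $a:=-g_k>0$ and*
$$
\lambda:=s_k^{1-p}\sqrt{\eta/a}\le c_1\min\{1,a/s_k\}.\tag{14}
$$
*Then the iterates converge to a matrix $\bar X$ of rank $r$, and*
$$
\|P(\bar X)-P_k\|_F\le C\lambda s_k,\qquad a/2\le\eta-\rho(P(\bar X))\le2a.
$$

*Proof.* We show by induction that each step $j\ge k$ is regular and satisfies $\nu_j\le C\lambda s_j$. If this holds before step $j$, Lemma 2.3(a) gives
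$$
s_j\le2^{k-j}s_k,\qquad\|P_j-P_k\|_F+|g_j-g_k|\le C\lambda s_k\le a/2.
$$
If the algorithm stops at $j$, we are done. Otherwise step $j$ is regular by (10), and Lemma 2.3(b) gives $a/2\le Cs_j^{2-p}+C\eta/t_j^2$. Since $a\le\eta$, we have $s_j^{2-p}\le\lambda s_k\le c_1a$. Hence $t_j\le C\sqrt{\eta/a}$ and $\nu_j\le C\lambda s_j$. Thus $\sum_j\nu_j<\infty$, and Lemma 2.4 applies. $\square$

For comparison, we record a property of the solutions of (1).

**Lemma 2.6.** *Let $\eta>0$, and let $X$ be a local minimizer of (1) with $\sigma_r(X)>\sigma_{r+1}(X)$. Then $R=\mathcal A^*(b-\mathcal A(X))$ satisfies $P(X)^\perp RQ(X)=0$.*

*Proof.* For orthogonal $O,O'$ near the identity, the residual norm of $OXO'$ is at least $\eta$. Otherwise a slightly smaller multiple would be feasible and have a smaller objective. Differentiating in $O$ and $O'$ shows that $RX^T$ and $X^TR$ are symmetric, so $RX^TX=XX^TR$. Multiply by $P(X)^\perp$ on the left and $Q(X)$ on the right. The spectral gap forces this block of $R$ to vanish. $\square$

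## 3. The limit and the accuracy of IRLS-M for noisy low rank matrix recovery

### 3.1. The limit of IRLS-M algorithm

We make one assumption on the noiseless problem.

- **(A3)** For $z=0$ and $\eta=0$, the iterates satisfy $0<E_k\to0$ and $\sup_kE_{k+1}/E_k^{2-p}=\infty$.

Thus IRLS-M recovers $M$, but not with order $2-p$.

**Theorem 3.1.** *Let $0<p<1$ and $0<\gamma<1$, and assume (A1)–(A3). There are $\eta_0,c,C>0$, depending on $\mathcal A,M,p,\gamma,\theta$, such that the following holds whenever $0<\eta\le\eta_0$ and $\|z\|_2\le\theta\eta$. We have $\epsilon_k\to0$, and $X^k$ converges to a matrix $\bar X$ of rank $r$. Put $\bar P=P(\bar X)$.*

*(i) If $p\le1/2$, then $\rho(P_k)>\eta$ for all large $k$, and $\rho(\bar P)=\eta$. The limit is the least squares fit $Y_{\bar P}$, and it is the only $Y\in\mathcal C$ with $\bar PY=Y$.*

*(ii) If $p>1/2$, then*
$$
c\,\eta^{1/(2p-1)}\le\eta-\rho(\bar P)\le C\,\eta^{1/(2p-1)}.
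$$

*(iii) In both cases $c\eta\le e(\bar P)\le\|\bar X-M\|_F\le C\eta$, and $\bar X$ is not a local minimizer of (1).*

**Remark 1.** Assumption (A3) agrees with the numerical observations in [10]. Theorem 3.3 proves it for Gaussian maps with a fixed sampling ratio. Remark 2 shows that under (A1) and (A2) alone it holds for most starting points near $M$.

In this subsection constants may depend on $\mathcal A,M,p,\gamma,\theta$, so all matrix norms are equivalent. Taking $Y=X^k$ in (9) shows that step $k$ is regular whenever $\epsilon_k>0$ and $E_k,\eta$ are small. By (4),
$$
E_k\le C(\eta+s_k)\quad\text{whenever }E_k\le c_0.\tag{15}
$$

Put $B=n_1(1+\gamma^{-2})^{p/2}$, so that $T_k\le B\epsilon_k^p$ whenever $\epsilon_k=\gamma s_k$. If $0<T_k\le3B\epsilon_k^p$, then $\epsilon_k\asymp s_k$, $T_k\asymp s_k^p$ and $\phi_k\asymp1$. By Lemma 2.3(d), there is $\alpha>0$ such that every regular step with $T_k\le3B\epsilon_k^p$ and $t_k\ge C$ satisfies
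$$
\langle Z^k,S_{k+1}\rangle\ge3\alpha t_ks_{k+1}.\tag{16}
$$
Call the index $k$ *exterior* if $T_k\le3B\epsilon_k^p$ and $g_k\ge\alpha s_k>0$.

**Lemma 3.2.** *There is $c_2>0$ with the following property. If $k$ is exterior and $E_k$, $\eta$ and $\eta s_k^{1-2p}$ are at most $c_2$, then $k+1$ is exterior, and*
$$
s_{k+1}\asymp s_k,\qquad T_{k+1}\le(1-c)T_k,\qquad\|X^{k+1}-X^k\|_F\le CT_k.
$$

*Proof.* Write $s=s_k$ and $t=t_k$. The upper bound in Lemma 2.3(b) gives $t\ge cs^{p-1}$. So $t$ is large and $\eta/t^2\le Cc_2s$. The lower bound, together with (d) and $g_k\le Cs$, gives $s^{2-p}t\le Cs$. By (a) and (d),
$$
t\asymp s^{p-1},\qquad\nu_k\asymp s_{k+1}\asymp s.
$$
Now (c) and (16) yield
$$
g_{k+1}\ge3\alpha s_{k+1}-C(s^{1-p}+c_2)s\ge\alpha s_{k+1}.
$$

By (15) and (16), the left side of Lemma 2.3(e) is at least $ctE_{k+1}$. Hence $\|P_k^\perp Z^kQ_k\|_F\ge ct$. Since
$$
P_k^\perp(W^k)^{1/2}(X^{k+1}-X^k)Q_k=D_k^{1/2}P_k^\perp Z^kQ_k,
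$$
the decrease in (5) is at least $cs^{2-p}t^2\ge cs^p$.

On the other hand, apply (13) to $X^k$ and to $X^{k+1}$ with $P=P_k$. This gives
$$
\|X^{k+1}-X^k\|_F\le C(s+\sqrt{\eta s})\le C(s^{1-p}+\sqrt{c_2})\,s^p.
$$
The change in the first $r$ terms of $F_{\epsilon_k}(X^k)$ obeys the same bound. For small $c_2$ we conclude that $T_{k+1}\le T_k-cs^p\le(1-c)T_k$.

Finally, either $\epsilon_{k+1}=\epsilon_k$ or $\epsilon_{k+1}=\gamma s_{k+1}$. In both cases $T_{k+1}\le3B\epsilon_{k+1}^p$. $\square$

*Proof of Theorem 3.1.* **Step 1. An exterior index exists.** Consider first the noiseless iteration. For large $k$ we have $\epsilon_k=\epsilon_j=\gamma s_j$ with $j=j(k)\le k$ and $j(k)\to\infty$. By (15), $E_k\le Cs_k=o(T_k)$. So (6) gives $T_k\le2T_j\le2B\epsilon_k^p$ for all large $k$.

Also $E_{k+1}\le Cs_{k+1}\le CE_k^{2-p}t_k$, so $t_k$ is unbounded by (A3). When $k$ and $t_k$ are large, Lemma 2.3(c) and (16) give $g_{k+1}\ge2\alpha s_{k+1}>0$. Fix such an index $k_0=k+1$, with $E_{k_0}$ and $T_{k_0}$ sufficiently small.

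The first $k_0$ iterates depend continuously on $(\eta,z)$ at $(0,0)$. Indeed, $\mathcal C$ contains $M+\ker\mathcal A$, limits of feasible points as $\eta\to0$ belong to this affine space, and each weighted problem has a unique solution on it. Hence $k_0$ is exterior for the noisy iteration when $\eta$ is small.

We can now apply Lemma 3.2 repeatedly as long as $\eta s_k^{1-2p}\le c_2$. The condition on $E_k$ persists because $E_k\le C(\eta+T_{k_0}^{1/p})\le c_2$.

**Step 2. The case $p\le1/2$.** Here $\eta s_k^{1-2p}\le\eta$, so Lemma 3.2 applies forever. The increments are summable, $s_k\to0$, and $0<g_k\le Cs_k$. Therefore $X^k\to\bar X$ and $\rho(\bar P)=\eta$. Uniqueness of $Y_{\bar P}$ proves (i).

**Step 3. Rescaling for $p>1/2$.** Put $\mu=\eta^{1/(2p-1)}$, so that $\mu=o(\eta)$ and $\sqrt{\eta\mu}=\mu^p$. Let $k_1$ be the first index $k\ge k_0$ with $\eta s_k^{1-2p}>c_2$. For small $\eta$ we have $k_1>k_0$. Lemma 3.2 gives $s_{k_1}\asymp\epsilon_{k_1}\asymp\mu$ and $g_{k_1}>0$. Set
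$$
\hat s_j=s_j/\mu,\qquad\hat\epsilon_j=\epsilon_j/\mu,\qquad\hat g_j=g_j/\mu,\qquad\hat t_j=\mu^{1-p}t_j.
$$
Call $j$ *trapped* if $g_j<0$ and (14) holds at $j$. The latter condition reads
$$
\hat s_j^{1-p}\le c_1|\hat g_j|^{1/2}\min\{1,|\hat g_j|/\hat s_j\}.
$$
An untrapped index therefore satisfies
$$
-\hat g_j\le C\big(\hat s_j^{2-2p}+\hat s_j^{(4-2p)/3}\big)\le C(1+\hat s_j).\tag{17}
$$

Fix a large $J$, and suppose that
$$
\text{every }j\in[k_1,k]\text{ is untrapped and satisfies }J^{-1}\le\hat\epsilon_j\le\hat s_j\le J.\tag{18}
$$
This holds for $k=k_1$. Below, $\eta$ is small in terms of $J$. Constants depend on $J$ only where this is indicated.

Let $j\in[k_1,k]$. By induction using (15), $E_j\le C\eta$ and step $j$ is regular. Lemma 2.3(b) and (17) give
$$
c\,\hat t_j^{-2}\le C\hat s_j^{2-p}\hat t_j+C(1+\hat s_j).\tag{19}
$$
Thus $\hat t_j\ge c_J$, and $t_j$ is large. The lower bound in (b), together with (d), gives $c\hat\epsilon_j^{2-p}\hat t_j\le C\hat s_j+C\hat t_j^{-2}$. Consequently
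$$
\hat t_j\asymp_J1,\qquad\nu_j\asymp_Js_{j+1}\asymp_J\mu.\tag{20}
$$
In particular $E_{j+1}\le C\eta$. Lemma 2.3(e) then gives $\|P_j^\perp Z^jQ_j\|_F\ge ct_j$. The same bound holds with $Q_{j+1}$, since $\|Q_{j+1}-Q_j\|\le C\eta$.

**Step 4. The gap decreases.** Square (11) for $X=X^{j+1}$ and each of $P=P_j$ and $P=P_{j+1}$. In both cases $x=O_J(\mu)$ and $w=O_J(\mu^{1-p})$. The two values of $w$ differ by $O_J(\mu)$. Subtracting gives
$$
\rho(P_j)^2-\rho(P_{j+1})^2=\frac{2\eta}{t_j}\langle Z^j,N^j-S_{j+1}\rangle+o(\eta\mu).
$$
Now $N^j-S_{j+1}=N^jQ_{j+1}-P_jS_{j+1}$. We have $\langle Z^j,P_jS_{j+1}\rangle=O_J(\mu)$, while
$$
\langle Z^j,N^jQ_{j+1}\rangle=\|D_j^{1/2}P_j^\perp Z^jQ_{j+1}\|_F^2\ge c_Jt_j\mu.
$$
Since $\rho(P_j)+\rho(P_{j+1})=(2+o(1))\eta$, it follows that
$$
\hat g_{j+1}\le\hat g_j-c_J\qquad(k_1\le j\le k).\tag{21}
$$
As $|\hat g_j|=O_J(1)$, we obtain $k-k_1=O_J(1)$. Hence $\|P_j-P_{k_1}\|_F=O_J(\mu)$ for $k_1\le j\le k+1$.

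**Step 5. Closing the induction.** Suppose that $k+1$ is also untrapped. For $k_1\le j\le k+1$, use (13), (17) and the Lipschitz continuity of $Y_P$ to get
$$
\|X^j-X^{k_1}\|_F\le C\mu^p\sqrt{1+\hat s_j}+O_J(\mu).
$$
By (7), $\hat s_j^p\le C\sqrt{1+\hat s_j}$. Because $p>1/2$, this gives $\hat s_j\le C$, independently of $J$.

It remains to bound $\hat\epsilon_{k+1}$ from below. For $k_1\le j\le k$, (19) now gives $\hat t_j\ge c$. Lemma 2.3(d) gives $\hat s_{j+1}\ge c\hat\epsilon_j^{2-p}\hat t_j$, and hence $\hat\epsilon_{j+1}\ge c\hat\epsilon_j^{2-p}$.

If $\epsilon_{j+1}<\epsilon_j$, then $\hat s_{j+1}<\hat\epsilon_j/\gamma$, so $\hat t_j\le C\hat\epsilon_j^{p-1}$. Since $t_j\nu_j=O_J(\mu^p)$, Lemma 2.3(c) then yields
$$
\hat g_{j+1}\le C\hat\epsilon_j-c\hat\epsilon_j^{2-2p}\le-\hat\epsilon_j,
$$
provided $\hat\epsilon_j\le c_3$. Here $c_3<\hat\epsilon_{k_1}$ is a small constant.

Let $i\in[k_1,k]$ be the first index with $\hat\epsilon_i\le c_3$ and $\epsilon_{i+1}<\epsilon_i$. If there is none, then $\hat\epsilon_{k+1}\ge cc_3^{2-p}$. Otherwise $\hat\epsilon_i\ge cc_3^{2-p}$, and (21) gives $\hat g_j\le-c$ for $i<j\le k+1$. By (17), $\hat s_j\ge c$ for these $j$, so again $\hat\epsilon_{k+1}\ge c$.

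Both bounds are independent of $J$. For large $J$, (18) therefore extends to $k+1$.

**Step 6. Conclusion.** Since $k-k_1$ is bounded, there is a first trapped index $k_2>k_1$. By (20) and Lemma 2.3(a), $\hat s_{k_2}\asymp1$ and $|\hat g_{k_2}|\le C$. The trapping condition gives $-\hat g_{k_2}\ge c$. Lemma 2.5 now proves convergence and (ii).

For (iii), (15) gives $\|\bar X-M\|_F\le C\eta$. Also $(1-o(1))\eta\le\rho(\bar P)\le\theta\eta+Le(\bar P)$, so $e(\bar P)\ge c\eta$.

Let $R=\mathcal A^*(b-\mathcal A(\bar X))$ and $\bar Q=Q(\bar X)$. By (13), $\|\bar X-Y_{\bar P}\|_F=o(\eta)$. The normal equations for $Y_{\bar P}$ then give $\|\bar PR\|_F=o(\eta)$. Moreover $\|\bar P^\perp(M-\bar X)\bar Q^\perp\|_F\le C\eta^2$ and $\|R\|_F\le L\eta$. If $\bar P^\perp R\bar Q=0$, these bounds give $\langle R,M-\bar X\rangle=o(\eta^2)$. But $\langle R,M-\bar X\rangle\ge(1-\theta)\eta^2$. So $\bar P^\perp R\bar Q\ne0$, and Lemma 2.6 completes the proof. $\square$

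**Remark 2.** The proof does not use the choice $W^0=I$. Suppose the noiseless iteration starts at $X^1\in M+\ker\mathcal A$ near $M$, with $\epsilon_1=\gamma s_1$. Applying (4) to $Y_{P_1}$ gives $g_1\ge ce_1$. If $e_1>CE_1^{2-p}$ with $C$ large, then $t_1$ is large by Lemma 2.3(b), and the index $2$ is exterior. Lemma 3.2 then gives (A3), with $E_{k+1}\asymp E_k$ for $k\ge2$.

We have $e_1=\|P_M^\perp(X^1-M)Q_M\|_F+O(E_1^2)$. By (A2), the map $H\mapsto P_M^\perp HQ_M$ is not identically zero on $\ker\mathcal A$. So the exceptional starting points have density zero at $M$.

### 3.2. Accuracy of IRLS-M algorithm for Gaussian measurements

Fix $r$, $p$, $\theta$ and $K\ge2$, and let $n=n_1\to\infty$ with
$$
n\le n_2\le Kn,\qquad\beta:=\frac m{n_1n_2}\in\Big[\frac1K,1-\frac1K\Big],\qquad\frac1K\le\sigma_r(M)\le\|M\|_F\le K.
$$
Let $\mathcal A$ have independent $N(0,1/m)$ entries. Let $M$ and $z$ be deterministic, with $\|z\|_2\le\theta\eta$, and let $0<\eta\to0$ at any speed. Define
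$$
\Delta=\sqrt{\eta^2-\|z\|_2^2},\qquad e_*=\|M\|_F\sqrt{\frac{r(1-\beta)}{\beta n_2}}.
$$
In this subsection constants are independent of $n$. The terms $o(\cdot)$ refer to $n\to\infty$ and are uniform in $k$.

**Theorem 3.3.** *Assume either*

*(i) $0<p<1$ and $\gamma\in(0,1)$ is fixed; or*

*(ii) $0<p\le1$, $\gamma\in(0,1)$ may depend on $n$, and $\sqrt n\,\eta\to\infty$.*

*With probability tending to one, $\epsilon_k\to0$ and every limit point $\bar X$ of Algorithm 1 satisfies*
$$
\|\bar X-M\|_F=(1+o(1))\Delta,\qquad e(P(\bar X))=(1+o(1))\min\{\Delta,e_*\}.\tag{22}
$$
*In case (i), (A1)–(A3) also hold. In case (ii), the whole sequence converges, and $\|P(\bar X)-P_1\|_F\le C/(n\eta)$.*

Since $\epsilon_k\to0$, there is a limit point of rank $r$ [3, Theorem 3.1].

**Theorem 3.4.** *Under the assumptions of Theorem 3.3, the following hold with probability tending to one.*

*(a) Every global minimizer $X^\star$ of (1) satisfies $e(P(X^\star))\le C\eta/\sqrt n$.*

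*(b) Let $\bar X$ be a limit point of rank $r$, and put $\bar Q=Q(\bar X)$. Then $\|M\bar Q^\perp\|_F\le C\eta/\sqrt n$. The least squares fit*
$$
\widehat X=\arg\min\{\|\mathcal A(Y)-b\|_2:\ Y\bar Q=Y\}
$$
*satisfies $\|\widehat X-M\|_F\le C\eta/\sqrt n$.*

**Remark 3.** By (25) below, every feasible column space has error at most $(1+o(1))\Delta$. When $p<1$ and $\Delta\le e_*$, IRLS-M attains this worst possible value. Its error then lies almost entirely outside its own column space, so no refitting within that space can help. For white noise with standard deviation $\varsigma$ and $\eta\asymp\varsigma\sqrt m$, this error has order $\varsigma n$. The error of $\widehat X$ has the minimax order $\varsigma\sqrt n$ [4].

**Remark 4.** Case (ii) includes $p=1$ and $\gamma=1/n_1$, the parameters of [3, Theorem 3.4]. Although the problem is then convex, the algorithm asymptotically never improves the column space of its first iterate. That column space is worse than the one found by nuclear norm minimization by a factor of at least $c/\eta$.

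#### 3.2.1. Proof of Theorem 3.3

We use two standard facts.

- The singular values of a standard Gaussian $a\times a'$ matrix, $a\ge a'$, lie in $[\sqrt a-\sqrt{a'}-x,\ \sqrt a+\sqrt{a'}+x]$ with probability at least $1-2e^{-x^2/2}$ [6].
- The covering argument of [4, Theorem 2.3] gives $\delta_\ell\le C\sqrt{\ell n_2/m}$ with probability tending to one, for any given $\ell$ for which this bound is below one.

Thus, with probability tending to one, $\|\mathcal A\|\le C$, $\|\mathcal A^*(y)Q_M^\perp\|_F\ge c\|y\|_2$ for all $y$, and $\|\mathcal A^*(z)\|\le Cn^{-1/2}\|z\|_2$. Also $\delta_{2r}\le Cn^{-1/2}$, and $\delta_{\ell+r}\le1/2$ for $\ell=\lfloor cn\rfloor$. In particular, (A1) and (A2) hold with $L$ independent of $n$.

Polarization gives $\|\mathcal A^*\mathcal A(H)-H\|\le\delta_2\|H\|_*$. Hence
$$
\|\mathcal A^*(\mathcal A(H)+z)-H\|\le Cn^{-1/2}(\|H\|_*+\eta)\quad\text{for all }H.\tag{23}
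$$
Expanding the square gives
$$
\|\mathcal A(H)+z\|_2^2=(1+o(1))(\|H\|_F^2+\|z\|_2^2)\quad\text{if }\operatorname{rank}H\le2r.\tag{24}
$$
Minimizing over $H=M-Y$ with $PY=Y$, we obtain, uniformly in $P$,
$$
\rho(P)^2=(1+o(1))(e(P)^2+\|z\|_2^2).\tag{25}
$$

The next three lemmas hold with probability tending to one. They also cover $\eta=0$.

**Lemma 3.5.** *For a suitable constant $L$, the first iterate is aligned. Moreover $s_1\asymp n^{-1/2}$ and $e_1=(1+o(1))e_*$.*

*Proof.* Let $\Pi$ be the orthogonal projector onto the range of $\mathcal A^*$, which is a uniformly random subspace of dimension $m$. The matrix $X^1$ belongs to this subspace, and $\|\mathcal A(X^1-\Pi M)\|_2\le2\eta$. So $\|X^1-\Pi M\|_F\le C\eta$.

Write $X^1=aM+a'G$ with $\langle G,M\rangle=0$, $\|G\|_F=1$ and $a'\ge0$. Since $\|\Pi M\|_F^2=(\beta+o(1))\|M\|_F^2$,
$$
a=\beta+o(1),\qquad a'=\sqrt{\beta(1-\beta)}\,\|M\|_F+o(1).
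$$
The law of $X^1$ is invariant under all isometries of $(\mathbb R^{n_1\times n_2},\|\cdot\|_F)$ that fix $0$ and $M$. Thus $G$ is uniform on the unit sphere orthogonal to $M$. Representing it as a normalized Gaussian vector gives
$$
\|G\|\le Cn^{-1/2},\qquad\|P_M^\perp GQ_M\|_F=(1+o(1))\sqrt{r/n_2}.
$$

It follows that $X^1$ is aligned, $s_1\le Cn^{-1/2}$, and $P_1,Q_1$ are within $Cn^{-1/2}$ of $P_M,Q_M$. Also $\|S_1\|_F\ge a'-o(1)$, so $s_1\ge cn^{-1/2}$. Finally, $P_1^\perp X^1Q_1=0$ gives $aP_1^\perp MQ_1=-a'P_1^\perp GQ_1$. Therefore $e_1=(a'/a)\|P_M^\perp GQ_M\|_F+O(1/n)$. $\square$

**Lemma 3.6.** *In case (i), put $\xi=\eta+n^{-(2-p)/4}$. For all $k\ge1$,*
$$
E_k\le C(\sqrt n\,\epsilon_k+\eta),\qquad E_{k+1}\le C\xi.\tag{26}
$$
*All steps taken are regular. There is a constant $C_1$ such that*
$$
\langle Z^k,S_{k+1}\rangle\ge ct_kE_{k+1}\quad\text{whenever }t_k\ge C_1\text{ and }E_{k+1}\ge C_1\eta.\tag{27}
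$$

*Proof.* Put $q_k=\sigma_\ell(X^k)$. Applying the M-RIP to $X^k_{[\ell]}-M$, as in [3, Theorem 3.2], gives
$$
E_k\le C\big(\eta+\|X^k-X^k_{[\ell]}\|_F\big)\le C(\eta+\sqrt n\,q_k).\tag{28}
$$
By (5) and Lemma 3.5, $\ell q_k^p\le F_{\epsilon_1}(X^1)\le Cn^{1-p/2}$. Hence $q_k\le Cn^{-1/2}$ and $E_k\le C$.

Choose $j\le k$ with $\epsilon_k=\epsilon_j=\gamma s_j$. Then $T_j\le Cn\epsilon_k^p$ and $q_j\le C\epsilon_k$. By (6) and (28),
$$
cnq_k^p\le T_k\le Cn\epsilon_k^p+C(\eta+\sqrt n\,\epsilon_k+\sqrt n\,q_k).\tag{29}
$$
For large $n$ the last two terms can be absorbed. This gives $q_k\le C(\epsilon_k+\eta/n)$ and the first bound in (26).

For the second, put $\psi(x)=(1+x)^{p/2}-1$ and
$$
\Phi_\epsilon(X)=\epsilon^{2-p}F_\epsilon(X)-n\epsilon^2=\sum_i\epsilon^2\psi\big(\sigma_i(X)^2/\epsilon^2\big).
$$
This is nondecreasing in $\epsilon$, because $\psi(x)/x$ is decreasing. By (5), $\Phi_{\epsilon_k}(X^k)\le\Phi_{\epsilon_1}(X^2)$ whenever $k\ge2$ and $\epsilon_k>0$. Taking $Y=M$ in (9) gives
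$$
\|S_2\|_F^2\le\nu_1^2\le Cs_1^{2-p}(1+e_1^2\epsilon_1^{p-2})\le Cn^{-(2-p)/2}.
$$
Use $\psi(x)\le x^{p/2}$ for the first $r$ terms and $\psi(x)\le x$ for the others. We obtain $\Phi_{\epsilon_1}(X^2)\le Cn^{-(2-p)/2}$.

Let $k\ge2$. If $\epsilon_k\le\eta/n$, the first bound in (26) gives $E_k\le C\eta$. Otherwise $q_k\le C\epsilon_k$, so $\|X^k-X^k_{[\ell]}\|_F^2\le C\Phi_{\epsilon_k}(X^k)$. Then (28) gives $E_k\le C\xi$. This proves (26) and regularity.

Finally, let $E_{k+1}\ge C_1\eta$ with $C_1$ large. By (26), $\eta\le\sqrt n\,\epsilon_k$, and so $\|S_k\|_F\le C\sqrt n\,\epsilon_k$. Jensen's inequality gives
$$
\operatorname{Tr}(P_k^\perp D_k)\le n\big(\|S_k\|_F^2/n+\epsilon_k^2\big)^{1-p/2}\le Cn\epsilon_k^{2-p}.
$$
Thus $\phi_k\ge cn^{-1/2}$. By (28), $\|S_{k+1}\|_*\ge(\ell-r)q_{k+1}\ge c\sqrt n\,E_{k+1}$. Lemma 2.3(d) now gives (27). $\square$

**Lemma 3.7.** *In case (i), $\epsilon_k\to0$ and*
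$$
g_k\ge\min\{g_1,0\}-o(\eta)\quad\text{for all }k.\tag{30}
$$
*Moreover, (A3) holds.*

*Proof.* By Lemmas 3.5 and 3.6, $s_k,\nu_k\le C\xi$ for all $k\ge1$.

Suppose $\epsilon_k\to\tau>0$. Then $W^k$ is bounded, so $Z^k-W^kX^k\to0$. Hence $P_k^\perp Z^kQ_k\to0$. Since $\|W^kX^k\|\ge s_k^{p-1}/2$, we also have $t_k\ge c\xi^{p-1}$ for large $k$. The left side of Lemma 2.3(e) is at least $ct_kE_{k+1}$: use (27) if $E_{k+1}\ge C_1\eta$, and its first term otherwise. As $E_{k+1}\ge\tau$, we obtain $c\le C/t_k+C\xi$. This is false for large $n$, so $\epsilon_k\to0$.

Put $\kappa=\xi^{(1-p)/2}$. Call step $k$ *large* if $t_k\ge1/\kappa$, and *small* otherwise. After a large step $S_{k+1}\ne0$ by Lemma 2.3(d), so the algorithm continues. By Lemma 2.3(c) and (27), there are two possibilities after such a step.

- If $E_{k+1}\ge C_1\eta$, then $g_{k+1}\ge cE_{k+1}\ge cs_{k+1}$. Lemma 2.3(b) gives $t_{k+1}\ge cs_{k+1}^{p-1}$, so the next step is large.
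- If $E_{k+1}<C_1\eta$, then $g_{k+1}\ge-o(\eta)$ and $s_{k+1}\le C_1\eta$.

A small step satisfies $\nu_k\le C\kappa s_k$. During a run of small steps starting at $j$, the numbers $s_k$ therefore decrease geometrically, and $|g_k-g_j|\le C\kappa s_j$.

If a maximal such run starts at $j>1$, it follows the second possibility above. If it starts at $j=1$, then $g_1\le C\kappa s_1$ by Lemma 2.3(b). Since $\rho(P_1)\ge cs_1$ by (25), this forces $s_1\le C\eta$. In either case $g_k$ changes by $o(\eta)$ during the run. This proves (30).

When $\eta=0$, the same argument shows that all steps are large, the algorithm never stops, and $t_k\ge cs_k^{p-1}$ for $k\ge2$. By (26), $E_k\le C\sqrt n\,\epsilon_k\to0$. Lemma 2.3(d) gives
$$
E_{k+1}\ge c\epsilon_k^{2-p}t_k\ge cn^{p/2-1}E_k,
$$
which proves (A3). $\square$

*Proof of Theorem 3.3.* **Case (i).** Let $\bar X$ be a limit point, $\bar P=P(\bar X)$ and $\bar S=\bar X-\bar X_{[r]}$. Letting $k\to\infty$ in (26) and (29) gives $\|\bar X-M\|_F\le C\eta$ and $\|\bar S\|_p^p\le C\eta$. Hence $\|\bar S\|_F\le C\eta^{1/p}=o(\eta)$. The residual norm of $\bar X$ is $\eta$, and $\Delta\asymp\eta$. So (24) proves the first formula in (22). We also get $\rho(\bar P)\le\eta+o(\eta)$.

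If $g_1\ge-\kappa\eta$, then (30) gives $\rho(\bar P)=(1+o(1))\eta$. By (25), $e(\bar P)=(1+o(1))\Delta$ and $e_1\ge(1-o(1))\Delta$.

If $a=-g_1>\kappa\eta$, then (25) gives $e_1\le(1+o(1))\Delta$, and so $s_1\le C\eta$. In (14) at $k=1$ we have $\lambda\le C\kappa^{3/2}$ and $\min\{1,a/s_1\}\ge c\kappa$. Lemma 2.5 applies and gives $e(\bar P)=e_1+o(s_1)$.

In both situations Lemma 3.5 yields the second formula in (22).

**Case (ii).** We show by induction that every step taken is regular and satisfies
$$
t_k\le C,\qquad\|N^k\|\le Cs_k/(\sqrt n\,\eta).
$$
If this holds before step $k$, then $s_k\le2^{1-k}s_1$ and $\|P_k-P_1\|_F\le C/(n\eta)=o(e_1)$. Hence
$$
\rho(P_k)\le\theta\eta+Le_k\le(1-c)\eta.
$$
Step $k$ is regular by (10). Since $s_k=o(\eta)$, Lemma 2.3(b) gives $t_k\le C$. Therefore $\nu_k\le Cs_k$.

By (9), the matrix $H=M-P_kX^{k+1}$ has $\|H\|_F\le C\eta$, and its rank is at most $2r$. By (8),
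$$
Z^k=(t_k/\eta)\,\mathcal A^*\big(\mathcal A(H)+z-\mathcal A(N^k)\big).
$$
So (23) gives
$$
\|P_k^\perp Z^k\|\le\frac C\eta\big(e_k+n^{-1/2}\eta+\nu_k\big)\le\frac C{\sqrt n\,\eta}.
$$
Since $\|N^k\|\le2s_k^{2-p}\|P_k^\perp Z^k\|$, the induction is complete.

Thus $s_k\to0$, and $P_k$ converges to a projector within $C/(n\eta)$ of $P_1$. Either the algorithm stops or Lemma 2.4 gives convergence. Now (22) follows from (24), Lemma 3.5 and $e_*=o(\Delta)$. $\square$

#### 3.2.2. Proof of Theorem 3.4

(a) Put $H=X^\star-M$, $H_c=P_M^\perp HQ_M^\perp$ and $H_0=H-H_c$, as in [13]. The function $\|\cdot\|_p^p$ is subadditive, and it is additive on matrices with orthogonal row and column spaces [3, Lemma 3.6]. Hence
$$
\|M\|_p^p\ge\|M+H\|_p^p\ge\|M\|_p^p+\|H_c\|_p^p-\|H_0\|_p^p.
$$
Since $\operatorname{rank}H_0\le2r$ and $\|H_0\|\le2\|H\|$, this gives $\|H\|_*\le C\|H\|$.

Let $R=\mathcal A^*(b-\mathcal A(X^\star))$, so that $\|R\|\le L\eta$. By (23), $\|R+H\|\le Cn^{-1/2}(\|H\|+\eta)$. It follows that $\|H\|\le C\eta$ and $\|R+H\|\le C\eta/\sqrt n$.

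With $P=P(X^\star)$ and $Q=Q(X^\star)$, Lemma 2.6 now gives $\|P^\perp MQ\|\le C\eta/\sqrt n$. Also $\|P^\perp MQ^\perp\|\le\|P^\perp M\|\,\|Q-Q_M\|\le\frac12\|P^\perp M\|$. As $M$ has rank $r$, this proves (a).

(b) By (8), the matrix
$$
(X^{k+1})^T\mathcal A^*(b-\mathcal A(X^{k+1}))=(\eta/t_k)(X^{k+1})^TW^kX^{k+1}
$$
is symmetric. So is its limit $\bar X^TR$, where now $R=\mathcal A^*(b-\mathcal A(\bar X))$. Hence $\bar X^TR\bar Q^\perp=R^T\bar X\bar Q^\perp=0$. With $\bar P=P(\bar X)$, this says $\bar PR\bar Q^\perp=0$.

By (23), $\|\bar PM\bar Q^\perp\|\le C\eta/\sqrt n$. Since $\|\bar P-P_M\|\le1/2$, we get $\|M\bar Q^\perp\|_F\le C\eta/\sqrt n$.

The residual norm of $\widehat X$ is at most $\eta$, so $\|\widehat X-M\|_*\le C\eta$ by (24). The normal equations $\mathcal A^*(b-\mathcal A(\widehat X))\bar Q=0$ and (23) give $\|(M-\widehat X)\bar Q\|_F\le C\eta/\sqrt n$. Finally, $(M-\widehat X)\bar Q^\perp=M\bar Q^\perp$. $\square$

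## 4. Conclusions

Under a noise constraint, IRLS-M acts on the column space like an iteration stopped by the discrepancy principle. For small noise it stops exactly at the boundary of feasibility when $p\le1/2$, and at depth of order $\eta^{1/(2p-1)}$ when $1/2<p<1$. The output obeys an error bound of the kind proved in [3], but it does not solve (1). For Gaussian measurements its row space is nevertheless accurate, and a least squares fit on that space attains the optimal order of error.

We have assumed that the rank is known and that $\eta$ exceeds the noise norm by a fixed factor. Two questions remain open. One is the case $p=1$ with $\eta=O(n^{-1/2})$. The other is whether (A3) holds for the initialization $W^0=I$ when $m$ is only of order $rn_2$.
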